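# Relating ν- and ε-Support Vector Regression: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Chang and Lin relating the dual problems of ν-Support Vector Regression (ν-SVR) and ε-Support Vector Regression (ε-SVR). One explicit formula shows that the inequality constraint of ν-SVR may be taken as an equality. One factorization of the objective function then determines, for all ε at once, how the two solution sets are related. No optimality conditions, duality, separation theorems, or derivatives are used. The kernel matrix may be singular, and ν = 0 is included.

## 1 Introduction

Support vector regression has two standard forms. In ε-SVR (Vapnik 1998) the user fixes the width ε of a tube in which errors are ignored, while in ν-SVR (Schölkopf et al. 2000) the width is itself optimized. For data $(\mathbf x_i,y_i)\in R^n\times R$, $i=1,\dots,l$, a feature map $\phi$, and parameters $C>0$ and $0\le\nu\le1$, the latter solves

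$$\min_{\mathbf w,\,b,\,\epsilon\ge0}\ \frac12\mathbf w^T\mathbf w+C\Big(\nu\epsilon+\frac1l\sum_{i=1}^l\max\big(0,\,|\mathbf w^T\phi(\mathbf x_i)+b-y_i|-\epsilon\big)\Big).$$

Holding $\epsilon$ fixed gives ε-SVR.

Our concern is with the dual problems. Let $\mathbf Q$ be the positive semidefinite matrix with $Q_{ij}=\phi(\mathbf x_i)^T\phi(\mathbf x_j)$, and let $\mathbf e=(1,\dots,1)^T$. For $\mathbf z=(\boldsymbol\alpha,\boldsymbol\alpha^*)\in R^{2l}$, write $\boldsymbol\beta=\boldsymbol\alpha-\boldsymbol\alpha^*$ and

$$f(\mathbf z)\equiv\frac C2\boldsymbol\beta^T\mathbf Q\boldsymbol\beta+\mathbf y^T\boldsymbol\beta,\qquad s(\mathbf z)\equiv\mathbf e^T(\boldsymbol\alpha+\boldsymbol\alpha^*),$$

$$K\equiv\{\mathbf z\mid \mathbf e^T\boldsymbol\beta=0,\ \ 0\le\alpha_i,\alpha_i^*\le1/l,\ i=1,\dots,l\}.$$

The two duals are

$$(D_\nu)\qquad\min\{f(\mathbf z)\mid\mathbf z\in K,\ s(\mathbf z)\le\nu\},\tag{1.1}$$

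$$(D_\epsilon)\qquad\min\{f(\mathbf z)+\epsilon s(\mathbf z)\mid\mathbf z\in K\}.\tag{1.2}$$

These are the problems of (Chang and Lin 2002, Section 2) with both objectives multiplied by $C$. This factor affects neither the solution sets nor the equality of optimal values.

Following their work on classification (Chang and Lin 2001), those authors determined how (1.1) and (1.2) are related (Chang and Lin 2002, Theorem 1). Their result justifies training ν-SVR under the constraint $s(\mathbf z)=\nu$. Its proof is a case analysis of the Karush-Kuhn-Tucker (KKT) multipliers of (1.1).

In Section 2 we prove the whole theorem from the definition of convexity and the fact that a continuous function attains its minimum on a compact set. Section 3 compares this argument with earlier ones, and Section 4 concludes.

## 2 The Relation Between the Two Dual Problems

The set $K$ is compact, convex, and contains $\mathbf 0$. The function $f$ is continuous and convex, and $s$ is linear. Hence the optimal solution sets $S_\nu$ of $(D_\nu)$ and $T_\epsilon$ of $(D_\epsilon)$ are nonempty and compact.

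**Definition 1** *Let $\nu^*\equiv\min\{s(\mathbf z)\mid\mathbf z\in T_0\}$, and fix $\mathbf z_0\in T_0$ with $s(\mathbf z_0)=\nu^*$.*

As in (Chang and Lin 2002), we use the freedom to shift $\alpha_i$ and $\alpha_i^*$ by a common amount. The first lemma centers every pair in its box.

**Lemma 1** *If $\mathbf z\in K$ and $t$ lies between $s(\mathbf z)$ and $1$, endpoints included, then some $\mathbf z'\in K$ has $f(\mathbf z')=f(\mathbf z)$ and $s(\mathbf z')=t$.*

**Proof.** The point
$$\hat{\mathbf z}\equiv\Big(\frac{\mathbf e/l+\boldsymbol\beta}2,\ \frac{\mathbf e/l-\boldsymbol\beta}2\Big)$$
has the same $\boldsymbol\beta$ as $\mathbf z$, lies in $K$ because $|\beta_i|\le1/l$, and has $s(\hat{\mathbf z})=1$. On the segment from $\mathbf z$ to $\hat{\mathbf z}$, $f$ is constant and $s$ runs from $s(\mathbf z)$ to $1$. □

Next fix $0\le\nu<\nu^*$, and let $m$ be the optimal value of $(D_\nu)$. Up to an additive constant, the objective of $(D_\epsilon)$ is the convex function
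$$g_\epsilon(\mathbf z)\equiv f(\mathbf z)-m+\epsilon\,(s(\mathbf z)-\nu).$$
For $\mathbf z\in K$ with $s(\mathbf z)\ne\nu$, put $r(\mathbf z)\equiv(m-f(\mathbf z))/(s(\mathbf z)-\nu)$. Then for all $\mathbf z\in K$ and all real $\epsilon$,

$$g_\epsilon(\mathbf z)=\begin{cases}(s(\mathbf z)-\nu)(\epsilon-r(\mathbf z))&\text{if }s(\mathbf z)\ne\nu,\\[2pt] f(\mathbf z)-m\ \ge0&\text{if }s(\mathbf z)=\nu.\end{cases}\tag{2.1}$$

With $\mathbf z$ ranging over $K$ and $\inf\emptyset=\infty$, define
$$\epsilon_-\equiv\sup_{s(\mathbf z)>\nu}r(\mathbf z),\qquad\epsilon_+\equiv\inf_{s(\mathbf z)<\nu}r(\mathbf z).$$
The signs of the two factors in (2.1) show that

$$g_\epsilon\ge0\text{ on }K\quad\Longleftrightarrow\quad\epsilon_-\le\epsilon\le\epsilon_+.\tag{2.2}$$

The second lemma says that such $\epsilon$ exist and are positive. Placing a number between a supremum and an infimum in this way is the classical device of the one-step Hahn-Banach extension (Helly 1912; Rudin 1991, proof of Theorem 3.2).

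**Lemma 2** *If $0\le\nu<\nu^*$, then $0<\epsilon_-\le\|\mathbf y\|_\infty$ and $\epsilon_-\le\epsilon_+$.*

**Proof.** As $\nu<\nu^*$, no point of $S_\nu$ is in $T_0$. Thus $m>f(\mathbf z_0)$, and $\epsilon_-\ge r(\mathbf z_0)>0$.

Now take any $\mathbf z\in K$ with $s(\mathbf z)>\nu$, and put $t=\nu/s(\mathbf z)\in[0,1)$. The point $t\mathbf z$ is feasible for $(D_\nu)$, and its quadratic term is no larger than that of $\mathbf z$. Since $|\mathbf y^T\boldsymbol\beta|\le\|\mathbf y\|_\infty s(\mathbf z)$,

$$m-f(\mathbf z)\le f(t\mathbf z)-f(\mathbf z)\le(t-1)\mathbf y^T\boldsymbol\beta\le\|\mathbf y\|_\infty(s(\mathbf z)-\nu).\tag{2.3}$$

Hence $r(\mathbf z)\le\|\mathbf y\|_\infty$.

If $\mathbf v\in K$ has $s(\mathbf v)<\nu$, choose $\lambda\in(0,1)$ with $s((1-\lambda)\mathbf z+\lambda\mathbf v)=\nu$. For $\epsilon=r(\mathbf z)$ we have $g_\epsilon(\mathbf z)=0$, so (2.1) and convexity give

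$$0\le g_\epsilon((1-\lambda)\mathbf z+\lambda\mathbf v)\le\lambda g_\epsilon(\mathbf v)=\lambda\,(s(\mathbf v)-\nu)(r(\mathbf z)-r(\mathbf v)).\tag{2.4}$$

Hence $r(\mathbf z)\le r(\mathbf v)$. □

We can now state the main theorem of (Chang and Lin 2002), including the assertions which it takes over from their Lemma 3. Their "unique open interval" is made explicit, and the last sentence of part 3 is an addition to their statement.

**Theorem 1** *The following hold.*

1. *$\nu^*\le1$.*

2. *If $\nu^*\le\nu\le1$, the optimal value of $(D_\nu)$ equals that of $(D_\epsilon)$ at $\epsilon=0$.*

3. *If $0\le\nu<\nu^*$, every $\mathbf z\in S_\nu$ has $s(\mathbf z)=\nu$ and $\alpha_i\alpha_i^*=0$ for all $i$. Moreover, exactly one of the following occurs:*

   *(a) $0<\epsilon_-=\epsilon_+<\infty$, and this number is the only $\epsilon$ with $S_\nu\subseteq T_\epsilon$.*

   *(b) $0<\epsilon_-<\epsilon_+\le\infty$, and $(\epsilon_-,\epsilon_+)$ is the unique maximal open interval on which $S_\nu=T_\epsilon$.*

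   *In both cases, $S_\nu\subseteq T_\epsilon$ if $\epsilon_-\le\epsilon\le\epsilon_+$, and $S_\nu\cap T_\epsilon=\emptyset$ otherwise.*

4. *If $0\le\nu\le1$, some $\mathbf z\in S_\nu$ has $s(\mathbf z)=\nu$.*

**Proof.** For part 1, apply Lemma 1 to $\mathbf z_0$ with $t=1$. For part 4, apply it to any $\mathbf z\in S_\nu$ with $t=\nu$. Part 2 holds, as in the original proof, because $\mathbf z_0$ minimizes $f$ on $K$ and is feasible for $(D_\nu)$.

For part 3, let $\mathbf z\in S_\nu$. By Lemma 2 and (2.2),
$$0\le g_{\epsilon_-}(\mathbf z)=\epsilon_-(s(\mathbf z)-\nu).$$
As $\epsilon_->0$ and $s(\mathbf z)\le\nu$, we get $s(\mathbf z)=\nu$. Subtracting $\min(\alpha_i,\alpha_i^*)$ from both $\alpha_i$ and $\alpha_i^*$ gives a point of $S_\nu$ again, so it cannot lower $s$. Thus $\alpha_i\alpha_i^*=0$.

We now know that $S_\nu=\{\mathbf z\in K\mid s(\mathbf z)=\nu,\ f(\mathbf z)=m\}$, so every $g_\epsilon$ vanishes on $S_\nu$. Recall that $T_\epsilon$ is the set of minimizers of $g_\epsilon$ on $K$.

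- If $\epsilon<\epsilon_-$ or $\epsilon>\epsilon_+$, the minimum is negative by (2.2), so $S_\nu\cap T_\epsilon=\emptyset$.
- If $\epsilon_-\le\epsilon\le\epsilon_+$, the minimum is zero by (2.2), so $S_\nu\subseteq T_\epsilon$.
- If moreover $\epsilon_-<\epsilon<\epsilon_+$, then by (2.1) $g_\epsilon$ vanishes only where $s=\nu$ and $f=m$, so $S_\nu=T_\epsilon$.

These statements give (a) when $\epsilon_-=\epsilon_+$ and (b) when $\epsilon_-<\epsilon_+$. □

A four-point variant of the example in (Chang and Lin 2002, Section 2) shows both alternatives. Let $\mathbf Q=\mathbf 0$ and $\mathbf y=(-2,-1,1,2)^T$, so that $\nu^*=1$. For $\nu\le1/2$, the only solution of $(D_\nu)$ has $\alpha_1=\alpha_4^*=\nu/2$ and all other entries zero. If $0<\nu<1/2$, then (a) holds with $\epsilon=2$, and the inclusion is strict. At $\nu=1/2$ and $\nu=0$, (b) holds with the intervals $(1,2)$ and $(2,\infty)$, respectively.

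## 3 Some Comparisons with Earlier Proofs

The proof in (Chang and Lin 2002) obtains a multiplier from the KKT theorem and then distinguishes whether it is unique. When it is not, the proof selects the extreme multipliers, applies a monotonicity lemma for which the reader is referred to an analogue in (Chang and Lin 2001), and establishes the two inclusions between $S_\nu$ and $T_\epsilon$ by separate arguments. Part 4 is then split at $\nu^*$, and below $\nu^*$ it depends on all of this.

Here (2.3) and (2.4) take the place of the KKT theorem, and the signs in (2.1) take the place of the monotonicity lemma and both inclusion arguments. Part 4 follows from Lemma 1 alone, for all $\nu$ at once. The value $\nu=0$, where there is no largest multiplier to select, needs no separate treatment.

The shortest other route known to us goes through the value function $V(t)=\min\{f(\mathbf z)\mid\mathbf z\in K,\ s(\mathbf z)\le t\}$ (Rockafellar 1970, Sections 28 and 29). Ciak et al. (2013) relate constrained and penalized convex problems in this spirit, and Pinsky (2026) uses a value function for ν-classification. This is the closest earlier idea, since the interval in (2.2) is $-\partial V(\nu)$, and no novelty is claimed for the general principle.

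To obtain Theorem 1 by that route, one proves that $V$ is convex, invokes the existence of subgradients, treats the boundary point $\nu=0$ separately, and identifies subgradients with multipliers. These four steps yield only a nonempty interval on which $g_\epsilon\ge0$. Positivity, the comparison of solution sets, and parts 1, 2, and 4 remain to be shown. Section 2 reaches the same point with (2.1), (2.3), and (2.4), without introducing $V$.

Other related work supplies different statements. Everett (1963) observed that a minimizer of a penalized problem solves the constrained problem at its own constraint level, but this does not produce an $\epsilon$ for a prescribed $\nu$. Simons (2007) develops the general connection between the Hahn-Banach theorem and multipliers. Malandii and Uryasev (2022, Proposition 4.1) relate the primal solutions of ν-SVR and ε-SVR through optimization formulas for conditional value-at-risk. Their proposition does not describe the dual solution sets.

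## 4 Conclusions and Discussions

The theorem of Chang and Lin rests on two independent facts. First, every point of $K$ can be moved to $s=1$ without changing $\boldsymbol\alpha-\boldsymbol\alpha^*$. Second, the quotient $r$ at a point with $s>\nu$ never exceeds its value at a point with $s<\nu$.

Positive semidefiniteness of $\mathbf Q$ enters only in (2.3) and (2.4). Hence parts 1, 2, and 4, and with them the replacement of the inequality constraint by an equality, also hold for global minimizers when the kernel is indefinite.
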